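\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Chebyshev Collocation for One-Sided Caputo Derivatives\\
of Variable Order: A Sharp H\"older Threshold for Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study collocation at Chebyshev points for initial value problems whose
leading term is a left Caputo derivative of variable order. Suppose that the
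order $\alpha(t)\in(0,1)$ is H\"older continuous with an exponent larger than
$\max\alpha-\min\alpha$, as every Lipschitz order is. We prove that, for all
large degrees, the collocation matrices are invertible and the method is
uniformly stable in the maximum norm. The threshold is sharp: if the exponent
is smaller than $\max\alpha-\min\alpha$, then the method is unstable for a
generic order of the little H\"older class, although the differential problem
is well posed. In the stable range we obtain convergence, at a spectral rate
for smooth solutions, for higher-order equations with time delay and a globally
Lipschitz right-hand side. We also obtain convergence of the discrete minima
of variational problems with a bound on the fractional derivative. The
critical exponent itself and two-sided derivatives are not treated.
\end{abstract}

\section{Introduction}

Fractional calculus of variable order goes back to Samko and Ross
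\cite{SamkoRoss}, who allowed the order of integration and differentiation to
change from point to point. The resulting operators describe memory that
evolves in time. They do not obey the law of exponents, and equations that
contain them can rarely be solved in closed form.

Tavares, Almeida and Torres \cite{TAT} derived optimality conditions for
variational problems of variable order with higher-order derivatives and with
time delay; see also \cite{ATT}. To deal with the resulting equations they
proposed polynomial interpolation in Chebyshev points \cite{Trefethen}, and
they showed by experiment that it evaluates the derivative of a known function
very accurately. Solving an equation requires more. A polynomial whose
fractional derivative is small at the Chebyshev points must itself be small.

This stability question underlies the spectral collocation methods that have
been developed for variable order, for instance in
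\cite{ZK,ZZK,Zaky,ZMK}. For a constant order it is an interpolation problem,
because the derivative maps polynomials to weighted polynomials, and the
collocation matrix has an explicit inverse \cite{JWH}. For a variable order,
convergence has been proved for piecewise polynomial collocation of problems
written as Volterra equations of the second kind \cite{LiangStynes,ZhengWang}.
When the derivative of variable order is the leading term and is collocated
directly, we know of no proof that the Chebyshev method is stable, or even
that its matrices are invertible for large degrees, for general smooth orders.

The main goal of this work is to answer the question for one-sided Caputo
derivatives. Let $\alpha$ take values in $(0,1)$ and be H\"older continuous
with exponent $r$. We prove stability, for all large degrees, when
\begin{equation}
\label{eq:threshold}
r>\max\alpha-\min\alpha ,
\end{equation}
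and generic instability when the opposite strict inequality holds. The
differential problem has no such threshold.

Condition \eqref{eq:threshold} has the following origin. We compose the
collocation matrix of degree $N$ with the inverses for frozen orders. For the
continuous problem, this idea leads to a Volterra equation
\cite{SamkoRoss,Zheng}. For the discrete problem, a second large term appears.
It acts on sawtooth oscillations, it is not causal, and it carries the factors
$N^{\alpha(t)-\alpha(s)}$. We control it by solving a Riemann--Hilbert problem,
a classical tool for singular integral equations \cite{Musk}. The sawtooth
oscillations then reach the Volterra part only through alternating sums, which
gain a factor $N^{-r}$ up to logarithms.

The paper is organized in the following way. Section~\ref{sec:FC} recalls the
operators and computes their action on two families of polynomials. Stability
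is proved in Section~\ref{sec:stab} (Theorem~\ref{thm:stab}) and instability
in Section~\ref{sec:instab} (Theorem~\ref{thm:instab}).
Section~\ref{sec:appl} treats equations with higher-order derivatives and time
delay (Theorem~\ref{thm:conv}) and variational problems
(Theorem~\ref{thm:var}). Examples are given in Section~\ref{sec:ex}, and
Section~\ref{sec:conc} concludes.

\section{Variable-order operators and Chebyshev points}
\label{sec:FC}

We work on $[0,2]$. An affine change of variable multiplies a derivative of
order $\alpha(t)$ by a positive continuous factor, and a reflection exchanges
left and right derivatives, so this choice is only a normalization. The symbol
$\|\cdot\|$ denotes the supremum norm of a function or vector, and the
associated operator norms. Constants $C$, and those implicit in $O(\cdot)$ and
$\asymp$, do not depend on the degree $N$, which is always assumed large.

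\begin{definition}[Left Caputo derivative, see \cite{TAT}]
For a continuous order $\alpha_n:[0,2]^2\to(n-1,n)$, set
$$
{}^C_0D_t^{\alpha_n(\cdot,\cdot)}x(t)
=\int_0^t\frac{(t-s)^{n-1-\alpha_n(t,s)}}{\Gamma(n-\alpha_n(t,s))}\,x^{(n)}(s)\,ds .
$$
\end{definition}

Until Section~\ref{sec:appl} we take $n=1$ and an order $\alpha(t)\in(0,1)$
that is H\"older continuous with exponent $r\in(0,1]$. We write $D$ for this
derivative and put
$$
\alpha_-=\min\alpha,\qquad \alpha_+=\max\alpha,\qquad d=\alpha_+-\alpha_- .
$$
H\"older continuity gives
\begin{equation}
\label{eq:holder}
|t-s|^{\alpha(t)-\alpha(s)}\asymp1,\qquad t^{\alpha(t)}\asymp t^{\alpha(0)} .
\end{equation}
For a constant $\delta\in(-1,1)$, let $D^\delta$ be the Riemann--Liouville
operator, which is an integral if $\delta<0$. Then
\begin{equation}
\label{eq:power}
D^\delta t^\mu=\frac{\Gamma(\mu+1)}{\Gamma(\mu+1-\delta)}\,t^{\mu-\delta},
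\qquad \mu>0,
\end{equation}
and $Du(t)=D^\delta u(t)$ with $\delta=\alpha(t)$ when $u(0)=0$. We denote by
$\PP_N$ the real polynomials of degree at most $N$, by $\PP_N^0$ those that
vanish at $0$, and by $\PP^0$ the union of the spaces $\PP_N^0$.

We begin with the continuous problem, which we solve by approximate inversion
in the manner of \cite{Zheng}. On $L^\infty(0,2)$, define
$$
\mathcal Ig(t)=\int_0^t\frac{(t-s)^{\alpha(s)-1}}{\Gamma(\alpha(s))}g(s)\,ds,
\qquad
\mathcal Vg(t)=\int_0^t\frac{(t-s)^{\alpha(s)-\alpha(t)-1}}
{\Gamma(\alpha(s)-\alpha(t))}g(s)\,ds .
$$
The kernels are $O((t-s)^{\alpha_--1})$ and $O((t-s)^{r-1})$. Both operators
are therefore compact with values in $C[0,2]$, and their norms with respect to
$\|g\|_\lambda=\|e^{-\lambda t}g\|$ tend to zero as $\lambda\to\infty$. Hence
$$
S=\mathcal I(I+\mathcal V)^{-1}
$$
is well defined and compact, and $\|S\|_\lambda\to0$. Moreover, $S$ turns
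bounded almost everywhere convergence into uniform convergence.

\begin{definition}[Strong solution]
Let $f\in C[0,2]$. A strong solution of $Du=f$, $u(0)=0$, is a uniform limit
$u$ of polynomials $p_k\in\PP^0$ such that $\|t^{\alpha}(Dp_k-f)\|\to0$.
\end{definition}

\begin{lemma}
\label{lem:cont}
The following statements hold for every H\"older continuous order.
\begin{enumerate}
\item[(a)] If $u$ is absolutely continuous, $u(0)=0$ and $tu\in C^1[0,2]$, then
$\|u\|\le C\|t^\alpha Du\|\le C'\|(tu)'\|$.
\item[(b)] A continuous function that vanishes near $0$ is a uniform limit of
functions $Dp$ with $p\in\PP^0$.
\item[(c)] For $f\in C[0,2]$, the unique strong solution is $Sf$, and
$\|Sf\|\le C\|t^\alpha f\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integrating by parts, we get, with $\alpha=\alpha(t)$,
$$
\Gamma(1-\alpha)\,t^\alpha Du(t)
=u(t)+\alpha t^\alpha\int_0^t\frac{u(t)-u(s)}{(t-s)^{1+\alpha}}\,ds .
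$$
Evaluation at a maximum point of $|u|$ gives the first inequality. Splitting
the integral at $t/2$ bounds the right-hand side by $C(\|u\|+\|tu'\|)$. Since
$u(t)$ is the mean of $(su)'$ over $[0,t]$, the second inequality follows.

(b) Let $f$ be such a function. Then $g=(I+\mathcal V)^{-1}f$ is continuous and
vanishes near $0$. Take $0\le\chi\in C_c^\infty(0,1)$ with integral one, and
set $\chi_\eps(h)=\chi(h/\eps)/\eps$ and $u_\eps=\chi_\eps*\mathcal Ig$, where
$\mathcal Ig$ is extended by zero to the left. The function $u_\eps$ is smooth,
and
$$
Du_\eps(t)=\int_0^t(D^\delta\chi_\eps)(t-s)\,g(s)\,ds,
\qquad \delta=\alpha(t)-\alpha(s).
$$
For $t-s\le2\eps$, scaling shows that the kernel equals
$\chi_\eps(t-s)+O(\eps^{r-1}|\log\eps|)$. For $t-s>2\eps$, it equals
$\int(t-s-y)^{-1-\delta}\chi_\eps(y)\,dy/\Gamma(-\delta)$. This is
$O((t-s)^{r-1})$ and converges to the kernel of $\mathcal V$, uniformly away
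from the diagonal. Thus $Du_\eps\to g+\mathcal Vg=f$ and $u_\eps\to Sf$
uniformly. It remains to approximate $u_\eps$ in $C^1$ by elements of $\PP^0$.

(c) Uniqueness and the bound follow from (a). The proof of (b) shows that $Sf$
is a strong solution if $f$ vanishes near $0$. In general, cutting $f$ off near
$0$ gives functions $f_k$ with $\|t^\alpha(f_k-f)\|\to0$ and
$\|Sf_k-Sf\|\to0$.
\end{proof}

Next we introduce the grid. Put $\tau(u)=1-\cos u$. Throughout, $t=\tau(\phi)$
and $s=\tau(\psi)$ with $\phi,\psi\in[0,\pi]$, and functions of $t$ are also
regarded as functions of $\phi$. We shall often use
\begin{equation}
\label{eq:geom}
|t-s|=2\sin\tfrac{\phi+\psi}2\,\bigl|\sin\tfrac{\phi-\psi}2\bigr|
\asymp(\phi+\psi)(2\pi-\phi-\psi)\,|\phi-\psi| .
\end{equation}

\begin{definition}[Chebyshev collocation]
The Chebyshev points are $t_j=\tau(\phi_j)$, where $\phi_j=j\pi/N$ and
$0\le j\le N$. Given $f\in\RR^N$, the collocation problem is to find
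$p\in\PP_N^0$ with $Dp(t_j)=f_j$ for $1\le j\le N$. When it is uniquely
solvable, we write $p=S_Nf$. For a continuous function $f$, we take
$f_j=f(t_j)$.
\end{definition}

We call an angle $\phi\in(0,\pi]$ \emph{admissible} if it is a multiple of
$\pi/(4N)$, and \emph{odd} if it is an odd multiple. Bernstein's inequality
$\|dp/d\phi\|\le N\|p\|$ gives
\begin{equation}
\label{eq:norming}
\|p\|\le5\max_{\phi\text{ odd}}|p(\tau(\phi))|,\qquad p\in\PP_N .
\end{equation}
For $1\le j\le N$, let $\alpha_j=\alpha(t_j)$ and
$$
\ell_j(t)=\frac{(-1)^je_j\sin\phi\,\sin N\phi}{N(t-t_j)},
\qquad B_j=D^{-\alpha_j}\bigl(t^{-\alpha_j}\ell_j\bigr),
$$
where $e_j=1$ for $j<N$ and $e_N=1/2$. The $\ell_j$ are Lagrange polynomials of
the grid. By \eqref{eq:power}, $B_j\in\PP_N^0$ and
$t^{\alpha_j}D^{\alpha_j}B_j=\ell_j$. For a constant order, the $B_j$ form a
fractional Birkhoff basis in the sense of \cite{JWH}. The next lemma describes
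what happens when $B_j$ is differentiated to an order other than $\alpha_j$.

\begin{lemma}
\label{lem:split}
Let $0\le\beta\le\alpha_+$ and $\delta=\beta-\alpha_j$, and let $\phi\ne\phi_j$
be admissible. Then
$t^\beta D^\beta B_j(t)=V_j^\beta(\phi)+Z_j^\beta(\phi)+W_j^\beta(\phi)$, where
$V_j^\beta(\phi)=0$ for $\phi<\phi_j$,
\begin{equation}
\label{eq:VZ}
V_j^\beta(\phi)=\frac{\pi\sin\phi_j}{N}\,
\frac{t^\beta(t-t_j)^{-1-\delta}}{t_j^{\alpha_j}\,\Gamma(-\delta)}
\quad\text{for }\phi>\phi_j,
\qquad
|Z_j^\beta(\phi)|\le C|\delta|\,(N\phi)^{2\alpha_j-2}j^{-2}.
\end{equation}
For $\phi<\pi$ and $\kappa=1/\sin\phi+1/|\phi-\phi_j|$, we have
\begin{equation}
\label{eq:W}
W_j^\beta(\phi)=\frac{(-1)^je_j\sin\phi}{N(t-t_j)}
\Bigl(N\tan\frac\phi2\Bigr)^{\delta}
\Bigl[\sin\Bigl(N\phi+\frac{\pi\delta}2\Bigr)
+O\Bigl(\frac{|\delta|\kappa}N\Bigr)\Bigr].
\end{equation}
At the endpoint, $|W_j^\beta(\pi)|\le C|\delta|N^{2\delta-2}/(2-t_j)$.
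\end{lemma}

\begin{proof}
By \eqref{eq:power}, $D^\beta B_j=D^\delta(t^{-\alpha_j}\ell_j)$, and this is an
entire function of $\delta$. Suppose first that $-1<\delta<0$. Put
$$
A(u)=\frac{(-1)^je_j\sin u}{N\tau(u)^{\alpha_j}(\tau(u)-t_j)},
\qquad
\Psi(u)=\frac{(t-\tau(u))^{-1-\delta}}{\Gamma(-\delta)}A(u)\,e^{\ii Nu}\sin u .
$$
The substitution $s=\tau(u)$ shows that $D^\delta(t^{-\alpha_j}\ell_j)$ is the
imaginary part of $\mathrm{p.v.}\int_0^\phi\Psi$. The map $\tau$ sends the
half-strip $0<\re u<\phi$, $\im u>0$, into the upper half-plane. With principal
branches, $\Psi$ is holomorphic there, and it decays exponentially. Cauchy's
theorem gives
\begin{equation}
\label{eq:cauchy}
\mathrm{p.v.}\int_0^\phi\Psi
=\pi\ii\operatorname*{Res}_{u=\phi_j}\Psi+\int_0^{\ii\infty}\Psi
-\int_\phi^{\phi+\ii\infty}\Psi ,
\end{equation}
where the residue is present only if $\phi_j<\phi$. We define $V_j^\beta$,
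$Z_j^\beta$ and $W_j^\beta$ as $t^\beta$ times the imaginary parts of these
three terms. The expressions below continue each of them analytically to
$-1<\delta<1$, so the splitting holds in that whole range.

The residue gives the formula for $V_j^\beta$. We have $|\delta|\le\alpha_+$ and
$|1/\Gamma(-\delta)|\le C|\delta|$. Since $\tau(\ii y)\le0$,
$$
|\Psi(\ii y)|\le C|\delta|\,t^{-1-\delta}(Nt_j)^{-1}y^{2-2\alpha_j}e^{(2-N)y}.
$$
Integration gives
$|Z_j^\beta|\le C|\delta|(N^2t)^{\alpha_j-1}(N^2t_j)^{-1}$, as required.

Let $\phi<\pi$. From $t-\tau(\phi+\ii y)=-2\ii\sinh(y/2)\sin(\phi+\ii y/2)$, we
find that the third term of \eqref{eq:cauchy}, with its sign, equals
\begin{equation}
\label{eq:ray}
e^{\ii(N\phi+\pi\delta/2)}\Bigl[N^\delta a(0)+\frac1{\Gamma(-\delta)}
\int_0^\infty y^{-1-\delta}e^{-Ny}\bigl(a(y)-a(0)\bigr)\,dy\Bigr],
\end{equation}
where
$$
a(y)=\Bigl(\frac{y}{2\sinh(y/2)}\Bigr)^{1+\delta}
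\frac{\sin(\phi+\ii y)}{\sin(\phi+\ii y/2)^{1+\delta}}\,A(\phi+\ii y).
$$
Apart from its first factor, $a(y)/a(0)$ is a product of a fixed number of
bounded powers of functions $\sigma(y)=\sin(\xi+\ii cy)/\sin\xi$. Here
$c\in\{\frac12,1\}$, and $\xi$ is one of $\phi$, $\phi/2$,
$(\phi\pm\phi_j)/2$, so that $1/|\sin\xi|\le C\kappa$. These functions satisfy
$1\le|\sigma|\le C(1+\kappa y)e^y$ and $|\sigma'/\sigma|\le C\kappa$. Since
$\kappa\le CN$, we obtain
$$
|a(y)-a(0)|\le C|a(0)|\,\kappa y\,(1+Ny)^Ce^{Cy}.
$$
The bracket in \eqref{eq:ray} is thus $N^\delta a(0)(1+O(|\delta|\kappa/N))$.
Now $a(0)=A(\phi)(\sin\phi)^{-\delta}$ and $t/\sin\phi=\tan(\phi/2)$, and
\eqref{eq:W} follows.

Finally, let $\phi=\pi$, so that $j<N$. The imaginary part of the third term is
$$
\pm\frac{\cos\pi\delta}{N\Gamma(-\delta)}
\Bigl[b(0)\Gamma(1-2\delta)N^{2\delta-1}
+\int_0^\infty y^{-2\delta}e^{-Ny}\bigl(b(y)-b(0)\bigr)\,dy\Bigr],
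$$
where
$$
b(y)=\Bigl(\frac{y^2}{\cosh y-1}\Bigr)^{\delta}
\frac{(1+\cosh y)^{1-\alpha_j}}{1+\cosh y-t_j},
\qquad
|b(y)|+\frac{|b'(y)|}N\le\frac{Ce^{Cy}}{2-t_j}.
$$
The zero of $\cos\pi\delta$ cancels the pole of $\Gamma(1-2\delta)$ at
$\delta=1/2$. This proves the endpoint bound.
\end{proof}

The second family consists of polynomials that alternate in sign on the grid,
with a prescribed envelope. Let $\mathcal H$ be the space of power series
$H(\zeta)=\sum_{k\ge2}h_k\zeta^k$ with real coefficients and
$\sum k|h_k|<\infty$. For $H\in\mathcal H$, define
$$
P_N[H](t)=\sin^2\phi\sum_{2\le k\le N/2}h_k\cos(N-k)\phi .
$$
Then $P_N[H]\in\PP_N^0$ and $\|P_N[H]\|\le\sum|h_k|$.

\begin{lemma}
\label{lem:wave}
Fix $H\in\mathcal H$. Uniformly for $1\le j\le N$ and for $\delta$ in compact
subsets of $(0,1)$,
$$
D^\delta P_N[H](t_j)=(-1)^jN^\delta\Bigl[(\sin\phi_j)^{2-\delta}
\re\bigl(e^{\ii\pi\delta/2}H(e^{-\ii\phi_j})\bigr)+O(1/N)\Bigr].
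$$
\end{lemma}

\begin{proof}
Let $N/2\le M\le N$ and $\phi=\phi_j$. We repeat the preceding proof with
$A(u)=\sin^2u$ and the frequency $M$, and take real parts. There is no residue.
The integral over the imaginary axis is $O(t^{-1-\delta}M^{-4})$, and hence
$O(M^{2\delta-2})$. If $\phi<\pi$, formula \eqref{eq:ray} applies with
$\kappa=1/\sin\phi$ and $a(0)=(\sin\phi)^{2-\delta}$. If $\phi=\pi$, the third
term is bounded by
$C\int_0^\infty y^{1-2\delta}e^{(C-M)y}dy=O(M^{2\delta-2})$. In both cases,
$$
D^\delta\bigl(\sin^2\phi\cos M\phi\bigr)
=M^\delta\bigl[(\sin\phi)^{2-\delta}\cos(M\phi+\pi\delta/2)+O(1/M)\bigr].
$$
We take $M=N-k$, use $M^\delta=N^\delta(1+O(k/N))$, and sum over $k$. The
omitted coefficients satisfy $\sum_{k>N/2}|h_k|=O(1/N)$.
\end{proof}

We need to know which envelopes occur when $\delta=\alpha(t)$. Set
$$
G_H(\phi)=t^{\alpha(t)}(\sin\phi)^{2-\alpha(t)}
\re\bigl(e^{\ii\pi\alpha(t)/2}H(e^{-\ii\phi})\bigr).
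$$
This function is H\"older continuous with exponent $r$, and
$|G_H(\phi)|\le C\sin\phi$. Let $C_0(0,\pi)$ denote the continuous functions on
$[0,\pi]$ that vanish at both ends.

\begin{lemma}
\label{lem:RH}
(a) The functions $G_H$, $H\in\mathcal H$, are dense in $C_0(0,\pi)$.

(b) If $\alpha$ is smooth and $J'\subset(0,\pi)$ is an open interval, then there
is a nonzero $H\in\mathcal H$, smooth on the unit circle away from $\pm1$, such
that $G_H=0$ outside $J'$.
\end{lemma}

\begin{proof}
On the circle we write $\zeta=e^{-\ii\phi}$. For $0<\phi<\pi$, the argument of
$(1-\zeta)^{\alpha(0)}(1+\zeta)^{-\alpha(2)}$ is
$(\alpha(0)(\pi-\phi)+\alpha(2)\phi)/2$. Subtracting it from $\pi\alpha(t)/2$
leaves a function that vanishes at $0$ and $\pi$, and whose odd periodic
extension is H\"older continuous. By Privalov's theorem, the conjugate of a
H\"older continuous function is continuous \cite{Zygmund}. So this extension is
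the imaginary part of a function $U$ that has real Taylor coefficients and
belongs to the disc algebra, that is, $U$ is holomorphic in the disc and
continuous on its closure. Then
$$
X(\zeta)=(1-\zeta)^{\alpha(0)}(1+\zeta)^{-\alpha(2)}e^{U(\zeta)}
\quad\text{satisfies}\quad X=|X|e^{\ii\pi\alpha(t)/2}\quad(0<\phi<\pi).
$$
Given a real $b\in C_c^\infty(0,\pi)$ with cosine series $\sum b_k\cos k\phi$,
let $Y(\zeta)=\sum b_k\zeta^k$. We have $\re Y=b$. By reflection, $Y$ is
holomorphic near $\pm1$, and $Y(\pm1)=0$. Moreover,
\begin{equation}
\label{eq:RH}
\re\bigl(e^{\ii\pi\alpha(t)/2}\,Y/X\bigr)=b/|X|,\qquad 0<\phi<\pi .
\end{equation}

(a) The function $H_1=Y/((1+\zeta)X)$ is in the disc algebra and vanishes at
$\pm1$. Hence it is a uniform limit of real polynomials $q_m$ divisible by
$(1-\zeta^2)^2$. Indeed, we first multiply it by
$(1-((1+\zeta^2)/2)^k)^2$ with $k$ large, and then replace $H_1$ by a Fej\'er
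mean. Put $H^{(m)}=-4\zeta^2(1+\zeta)q_m/(1-\zeta^2)^2\in\mathcal H$. On the
circle, $\sin^2\phi\,H^{(m)}=(1+\zeta)q_m$. Since
$(\tan\frac\phi2)^{\alpha}|1+\zeta|$ is bounded, \eqref{eq:RH} shows that
$G_{H^{(m)}}\to(\tan\frac\phi2)^{\alpha}b/|X|$ uniformly. As $b$ varies, these
limits are dense in $C_0(0,\pi)$.

(b) Choose $b\ne0$, supported in $J'$, such that $Y$ vanishes to order two at
$0$ and to order four at $\pm1$. These are finitely many linear conditions. The
boundary values of $\im U$ are piecewise smooth. So $U$ is smooth on the circle
away from $\pm1$, and its $k$th derivative is $O(|1-\zeta^2|^{-k})$. It follows
that $H=Y/X$ is in the disc algebra and is $C^2$ on the circle. Thus
$H\in\mathcal H$, and \eqref{eq:RH} completes the proof.
\end{proof}

\section{Stability of Chebyshev collocation}
\label{sec:stab}

For $f\in\RR^N$, let $\iota f$ be the step function equal to $f_j$ on
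$(t_{j-1},t_j]$. Our main result is the following.

\begin{theorem}[Uniform stability]
\label{thm:stab}
Let $\alpha:[0,2]\to(0,1)$ be H\"older continuous with exponent
$r>\max\alpha-\min\alpha$. There are $C$ and $N_0$ such that
\begin{equation}
\label{eq:stab}
\|p\|\le C\max_{1\le j\le N}t_j^{\alpha(t_j)}\,|Dp(t_j)|
\qquad\text{for all }N\ge N_0\text{ and }p\in\PP_N^0 .
\end{equation}
In particular, $S_N$ exists for $N\ge N_0$ and is uniformly bounded. Moreover,
\begin{equation}
\label{eq:normconv}
\lim_{N\to\infty}\ \sup\bigl\{\|S_Nf-S\iota f\|:f\in\RR^N,\ \|f\|\le1\bigr\}=0 .
\end{equation}
\end{theorem}

Decreasing $r$ if necessary, we assume in this section that $d<r<\alpha_+$.
Define $\mathbf A:\PP_N^0\to\RR^N$ and $Q:\RR^N\to\PP_N^0$ by
$$
(\mathbf Ap)_i=t_i^{\alpha_i}Dp(t_i),\qquad Qg=\sum_{j=1}^Ng_jB_j .
$$
Let $E$ and $\Theta$ be the diagonal matrices with entries
$(-1)^jN^{\alpha_j-\alpha_-}$ and $t_j^{\alpha_j}$. Let $V$, $Z$, $K$ be the
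matrices with zero diagonal whose other entries are
$$
V_{ij}=V_j^{\alpha_i}(\phi_i),\qquad Z_{ij}=Z_j^{\alpha_i}(\phi_i),\qquad
K_{ij}=(-1)^{i+j}N^{\alpha_j-\alpha_i}W_j^{\alpha_i}(\phi_i).
$$
Lemma~\ref{lem:split} gives the exact identity
\begin{equation}
\label{eq:AQ}
\mathbf AQ=I+V+Z+EKE^{-1}.
\end{equation}
We measure the distance to the endpoints by $\gamma_j=(N+1-j)/N$ and
$\rho_j=\gamma_j\,j/N$. Note that $\rho_j\ge1/N$, and that
$\sin\phi_j\asymp\rho_j$ for $1\le j<N$. We first record a fact about Riemann
sums.

\begin{lemma}
\label{lem:riemann}
Let $k$ be continuous on
$\Omega=\{(\phi,\psi)\in[0,\pi]\times(0,\pi):\phi\ne\psi\}$, with
$|k|\le C(\psi^{\eps-1}+|\phi-\psi|^{\eps-1})$ for some $\eps\in(0,1)$. Then
$\mathcal Kg(\phi)=\int_0^\pi k(\phi,\psi)g(\psi)\,d\psi$ is compact from
$L^\infty$ to $C[0,\pi]$. Suppose that numbers $k_N(\phi,\phi_j)$, given for
some admissible angles $\phi$ and all $\phi_j\ne\phi$ with $j\ge1$, obey the same
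bound, and that $k_N-k\to0$ uniformly on compact subsets of $\Omega$. Then,
uniformly in these angles,
$$
\frac\pi N\sum_{\phi_j\ne\phi}k_N(\phi,\phi_j)g_j
=\mathcal K\iota g(\phi)+o(1)\|g\| .
$$
\end{lemma}

\begin{proof}
The points within distance $\eta$ of $0$, $\phi$ or $\pi$ contribute
$O(\eta^\eps+N^{-\eps})\|g\|$ to the sum and to the integral. On the remaining
set, $k$ is uniformly continuous. This gives both the approximation and the
equicontinuity of the functions $\mathcal Kg$ with $\|g\|\le1$.
\end{proof}

The next lemma deals with all the terms of \eqref{eq:AQ} except the last. Its
part (c) is the cancellation in alternating sums.

\begin{lemma}
\label{lem:low}
(a) We have $\|Q\|\le C$, $\|(I+V)^{-1}\|\le C$ and $\|Z\|\to0$.

(b) We have $\|Q(I+V)^{-1}\Theta-S\iota\|\to0$.

(c) If $z\in\RR^N$ satisfies
\begin{equation}
\label{eq:alt}
|z_j|\le j^{\min(r,\alpha_j)}\quad(j\le N),\qquad
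|z_j+z_{j+1}|\le\gamma_j^{\alpha_--\alpha_j}\quad(j<N),
\end{equation}
then $\|Vz\|+\|Zz\|+\|Qz\|\le C\log^2N$.
\end{lemma}

\begin{proof}
Fix an admissible $\phi$ and let $\nu=N\phi/\pi$. Let $\beta$ be $0$ or
$\alpha(t)$. Write $v_j=V_j^\beta(\phi)$ for $j<\nu$, and $v_j=0$ otherwise. For
$j<\nu$, we have $\nu-j\ge1/4$, and \eqref{eq:geom} gives
$t-t_j\asymp\gamma_j\nu(\nu-j)/N^2$. From \eqref{eq:holder} and \eqref{eq:VZ} we
obtain
\begin{equation}
\label{eq:v}
|v_j|\le Cw_js_j,\qquad
w_j=\frac{(\nu/j)^{2\alpha_+-1}}{\nu-j},\qquad
s_j=\begin{cases}
\bigl(\gamma_j(\nu-j)/\nu\bigr)^{\alpha_j},&\beta=0,\\[2pt]
\bigl(\gamma_j(\nu-j)/N\bigr)^{r},&\beta=\alpha(t).
\end{cases}
\end{equation}
For odd $\phi$ and any $j$, \eqref{eq:geom} and \eqref{eq:W} give
\begin{equation}
\label{eq:W0}
|W_j^0(\phi)|\le\frac{C\nu^{1-\alpha_j}}{(\nu+j)|\nu-j|}
\le\frac{Cj^{-\alpha_j}}{|\nu-j|}.
\end{equation}
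In all cases, $|Z_j^\beta(\phi)|\le Cj^{-2}$.

(a) For $\beta=0$, comparison with a Beta integral bounds $\sum w_js_j$ by a
constant. The sum over $j$ of \eqref{eq:W0} is also bounded. Hence
$\|Q\|\le C$, by \eqref{eq:norming}. Let $\eps=\min(r,2-2\alpha_+)$. Since
$|\alpha_i-\alpha_j|\le C(ij/N)^\eps$, we get
$|Z_{ij}|\le CN^{-\eps}j^{\eps-2}$, so $\|Z\|\to0$.

The matrix $V$ is the Riemann sum, in the variable $\psi$, of the Volterra
operator $\widetilde{\mathcal V}=t^{\alpha}\mathcal Vt^{-\alpha}$. Its kernel in
that variable is bounded by
$$
C(\phi/\psi)^{2\alpha_+-1}(\phi-\psi)^{r-1}
\le C\bigl(\psi^{\eps-1}+(\phi-\psi)^{\eps-1}\bigr),\qquad\psi<\phi .
$$
With the weight $e^{-\lambda\phi}$, the norm of $\widetilde{\mathcal V}$ tends to
zero as $\lambda\to\infty$. So $I+\widetilde{\mathcal V}$ is invertible on
$L^\infty$. Lemma~\ref{lem:riemann} gives
$\|\iota V-\widetilde{\mathcal V}\iota\|\to0$. As $\iota$ is an isometry,
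$\|(I+V)^{-1}\|\le C$.

(b) The same argument applies to $V'=\Theta^{-1}V\Theta$ and $\mathcal V$, and
it gives $\|\iota(I+V')^{-1}-(I+\mathcal V)^{-1}\iota\|\to0$. Since
$(I+V)^{-1}\Theta=\Theta(I+V')^{-1}$, it remains to prove that
$\|Q\Theta-\mathcal I\iota\|\to0$. Let $\|g\|\le1$ and let $\phi$ be odd. We have
$t_j^{\alpha_j}\le C(j/N)^{\alpha_-}$, so the terms $Z_j^0$ and $W_j^0$
contribute $O(N^{-\alpha_-}\log N)$ to $Q\Theta g(t)$. The terms $V_j^0$ form the
Riemann sum of $\mathcal I$, whose kernel in $\psi$ is
$O(|\phi-\psi|^{\alpha_--1})$. Thus $Q\Theta g=\mathcal I\iota g+o(1)$ at the odd
angles. By compactness, $\mathcal I\iota g$ is within $o(1)$ of $\PP_N$,
uniformly in $g$. So \eqref{eq:norming} extends the estimate to $[0,2]$.

(c) Summation by parts gives
\begin{equation}
\label{eq:abel}
2\sum_{j<\nu}v_jz_j=v_1z_1+\sum_{j<\nu}
\bigl[(v_j-v_{j+1})z_j+v_{j+1}(z_j+z_{j+1})\bigr].
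\end{equation}
We have $|v_{j+1}|\le Cw_js_j$, and we claim that
$$
|v_j-v_{j+1}|\le Cw_j\Bigl(\frac{s_j}j+\frac{s_j}{\nu-j}+N^{-r}\log N\Bigr).
$$
For $\nu-j\le3$ this follows from \eqref{eq:v}. Otherwise, we first move
$\phi_j$ to $\phi_{j+1}$ in \eqref{eq:VZ}, keeping $\alpha_j$ fixed. The
relative change is $O(1/j+1/(\nu-j))$. We then replace $\alpha_j$ by
$\alpha_{j+1}=\alpha_j+O(N^{-r})$. The derivative with respect to this parameter
is $O(w_j\log N)$, which proves the claim.

For both values of $\beta$, the first condition in \eqref{eq:alt} bounds
$s_j|z_j|/j$, $s_j|z_j|/(\nu-j)$ and $N^{-r}|z_j|$ by a constant. The second
bounds $s_j|z_j+z_{j+1}|$, because $s_j\le\gamma_j^{\min(r,\alpha_j)}$ and
$\alpha_j-\alpha_-\le\min(r,\alpha_j)$. Finally, $w_j\le1/j+1/(\nu-j)$, so
$\sum w_j\le C\log N$. Hence \eqref{eq:abel} is $O(\log^2N)$. We also have
$\sum_j|Z_j^\beta z_j|\le C$ and, at odd angles,
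$\sum_j|W_j^0z_j|\le C\log N$. The choice $\beta=\alpha(t)$ at the nodes bounds
$Vz$ and $Zz$. The choice $\beta=0$ at the odd angles, with
\eqref{eq:norming}, bounds $Qz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
\emph{Step 1: the rows of $K$.} Put $\delta=\alpha_i-\alpha_j$ and
$m_{ij}=1/(N\rho_i)+1/|i-j|$. For $i<N$ and $j\ne i$, formula \eqref{eq:W} reads
\begin{equation}
\label{eq:K}
K_{ij}=\frac{e_j\sin\phi_i}{N(t_i-t_j)}\Bigl(\tan\frac{\phi_i}2\Bigr)^\delta
\Bigl[\sin\frac{\pi\delta}2+O(|\delta|m_{ij})\Bigr].
\end{equation}
The power of the tangent is at most $C\theta_i$, where
$$
\theta_i=(i/N)^{\alpha_i-\alpha_+}\gamma_i^{\alpha_--\alpha_i},
\qquad 1\le\theta_i\le\rho_i^{-d},\qquad\theta_{i+1}\asymp\theta_i .
$$
Since $|\delta|\le C|t_i-t_j|^r$ and $\rho_i|i-j|\le CN|t_i-t_j|$, we get
\begin{equation}
\label{eq:Kbound}
|K_{ij}|\le C\theta_i\rho_i^rN^{-r}|i-j|^{r-1}.
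\end{equation}
This also holds for $i=N$, by the endpoint bound of Lemma~\ref{lem:split}. We
claim that, for $\|h\|\le1$, the vector $y=Kh$ satisfies
\begin{equation}
\label{eq:y}
|y_i|\le C\theta_i\rho_i^r,\qquad |y_{i+1}-y_i|\le C\theta_iN^{-r}\log^2N .
\end{equation}
The first bound is the sum of \eqref{eq:Kbound} over $j$, and it implies the
second for $i=N-1$. Let $i\le N-2$. The columns with $|i-j|\le2$ contribute
$O(\theta_iN^{-r})$. For the other columns we use \eqref{eq:K}. The error terms,
and the change caused by moving $\phi_i$ to $\phi_{i+1}$ with $\delta$ fixed,
contribute at most
$$
C\theta_i\rho_i^rN^{-r}\sum_{j\ne i}|i-j|^{r-1}m_{ij}
\le C\theta_i\Bigl(\frac{\rho_i^r}{N\rho_i}+N^{-r}\Bigr)\le C\theta_iN^{-r}.
$$
Changing $\delta$ by $O(N^{-r})$ costs $O(\theta_iN^{-r}\log N/|i-j|)$ in column
$j$. Summing over $j$ proves \eqref{eq:y}.

\emph{Step 2: a correction of finite rank.} Consider the kernel
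$$
k(\phi,\psi)=\frac{\sin\phi}{\pi(t-s)}\Bigl(\tan\frac\phi2\Bigr)^{\delta}
\sin\frac{\pi\delta}2,\qquad\delta=\alpha(t)-\alpha(s),
$$
with $k=0$ for $\phi\in\{0,\pi\}$. As in \eqref{eq:Kbound}, we have
$|k|\le C(\sin\phi)^{r-d}|\phi-\psi|^{r-1}$. So $k$ is continuous on $\Omega$, and
its operator $\mathcal K$ is compact from $L^\infty$ to $C_0(0,\pi)$. On compact
subsets of $\Omega$, \eqref{eq:K} and \eqref{eq:Kbound} give
$(N/\pi)K_{ij}-k(\phi_i,\phi_j)=O(\rho_i^{r-d}m_{ij})=O(N^{d-r})$. By
Lemma~\ref{lem:riemann},
$$
(Kh)_i=\mathcal K\iota h(\phi_i)+o(1)\|h\| .
$$
We compose $\mathcal K$ with piecewise linear interpolation on a fixed fine mesh,
and approximate the hat functions by Lemma~\ref{lem:RH}(a). This gives
$H_1,\dots,H_m\in\mathcal H$ and bounded functionals $\lambda_1,\dots,\lambda_m$
on $L^\infty$, all independent of $N$, such that
$\|\mathcal Kg-\sum_l\lambda_l(g)G_{H_l}\|\le\frac14\|g\|$. Define
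$$
Rh=N^{-\alpha_-}\sum_{l=1}^m\lambda_l(\iota h)P_N[H_l],
\qquad F=E^{-1}\mathbf AR .
$$
Then $\|R\|\le CN^{-\alpha_-}$, and Lemma~\ref{lem:wave} gives
$$
(Fh)_i=\sum_l\lambda_l(\iota h)G_{H_l}(\phi_i)+O(1/N)\|h\| .
$$
Hence $K'=K-F$ satisfies $\|K'\|\le1/2$ for large $N$. The $G_{H_l}$ are H\"older
continuous with exponent $r$ and are $O(\sin\phi)$. So \eqref{eq:y} holds for
$y=Fh$, and therefore for $y=K'h$.

\emph{Step 3: an approximate inverse.} Let $\|g\|\le1$, and set
$$
h=(I+K')^{-1}E^{-1}g,\qquad z=EK'h,\qquad \Pi g=QEh-Rh .
$$
Since $\|E^{-1}\|\le1$, we have $\|h\|\le2$. Also, $Eh=g-z$. From \eqref{eq:AQ},
\begin{equation}
\label{eq:Pi}
\Pi g=Qg-Qz-Rh,\qquad \mathbf A\Pi g=(I+V)g+Zg-(V+Z)z .
\end{equation}
Observe that
$N^{\alpha_i-\alpha_-}\theta_i=N^di^{\alpha_i-\alpha_+}\gamma_i^{\alpha_--\alpha_i}$
and $N^{\alpha_{i+1}-\alpha_i}=1+O(N^{-r}\log N)$. As $d<r<\alpha_+$, the bounds
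\eqref{eq:y} yield
$$
|z_i|\le CN^{d-r}i^{\,r+\alpha_i-\alpha_+}\le CN^{d-r}i^{\min(r,\alpha_i)},
\qquad
|z_i+z_{i+1}|\le CN^{d-r}(\log^2N)\,\gamma_i^{\alpha_--\alpha_i}.
$$
By Lemma~\ref{lem:low}(c), the terms containing $z$ in \eqref{eq:Pi} are
$O(N^{d-r}\log^4N)$. This tends to zero because $r>d$. Thus, in operator norm,
$$
\Pi=Q+o(1),\qquad\mathbf A\Pi=I+V+o(1).
$$
By Lemma~\ref{lem:low}(a), $\mathbf A\Pi$ is invertible for large $N$. Since
$\dim\PP_N^0=N$, so is $\mathbf A$, and
$$
\mathbf A^{-1}=Q(I+V)^{-1}+o(1).
$$
This operator is uniformly bounded, which is \eqref{eq:stab}. Finally,
$S_N=\mathbf A^{-1}\Theta$, and Lemma~\ref{lem:low}(b) gives
\eqref{eq:normconv}.
\end{proof}

\section{Instability below the critical exponent}
\label{sec:instab}

Fix $0<r<1$. The little H\"older space is the closure of $C^\infty[0,2]$ in the
norm of $C^r[0,2]$. Let $\mathcal U_r$ be its open subset formed by the orders
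$\alpha:[0,2]\to(0,1)$ with $\max\alpha-\min\alpha>r$. Define the stability
constant
$$
\Lambda_N(\alpha)=\sup_{0\ne p\in\PP_N^0}
\frac{\|p\|}{\max_{1\le j\le N}|Dp(t_j)|}\in(0,\infty].
$$

\begin{theorem}[Sharpness of the threshold]
\label{thm:instab}
For every $\alpha$ in a dense $G_\delta$ subset of $\mathcal U_r$, we have
$\limsup_{N\to\infty}\Lambda_N(\alpha)=\infty$. For such an order, either the
collocation matrix is singular for infinitely many $N$, or there is
$f\in C[0,2]$ for which the sequence $\|S_Nf\|$ is unbounded.
\end{theorem}

\begin{proof}
For fixed $p$, the values $Dp(t_j)$ depend continuously on $\alpha$. So the sets
$$
O_m=\{\alpha\in\mathcal U_r:\Lambda_N(\alpha)>m\text{ for some }N\ge m\}
$$
are open. By Baire's theorem, it suffices to prove that every smooth
$\bar\alpha\in\mathcal U_r$ lies in the closure of each $O_m$. The last
assertion then follows from the uniform boundedness principle.

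Let $\bar D$ be the derivative of order $\bar\alpha$. Choose open intervals
$J,J'$ of angles, with closures in $(0,\pi)$, and a number $\mu$ such that
$$
\sup_{J'}\bar\alpha<\mu<\inf_J\bar\alpha-r .
$$
Take $H$ from Lemma~\ref{lem:RH}(b), for $\bar\alpha$ and $J'$. The function
$e^{\ii\pi\bar\alpha/2}H(e^{-\ii\phi})$ is purely imaginary outside $J'$. It cannot
vanish on an interval, since $H\ne0$. After shrinking $J$, we may assume that
$$
\omega(\phi)=(\sin\phi)^{2-\bar\alpha}
\im\bigl(e^{\ii\pi\bar\alpha/2}H(e^{-\ii\phi})\bigr)
$$
has no zero in $J$. Fix $0\ne f\in C_c^\infty(J)$ and perturb the order by
$$
\eta_N=\frac2\pi N^{\mu-\bar\alpha}\,\frac f\omega\,\cos N\phi ,
$$
extended by zero outside $J$. This is a smooth function of $t$, and
$\|\eta_N\|_{C^r}\le CN^{r+\mu-\inf_J\bar\alpha}\to0$.

Let $D$ have order $\bar\alpha+\eta_N$, and let $q_N=N^{-\mu}P_N[H]$. Then
$\|q_N\|\to0$. We compute $Dq_N(t_j)$ by Lemma~\ref{lem:wave}, whose error term
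contributes $o(1)$. The main term vanishes outside $J\cup J'$. It tends to zero
on $J'$, where $\bar\alpha<\mu$. At the nodes in $J$, it equals
$$
-(-1)^jN^{\bar\alpha-\mu}\Bigl(\frac N{\sin\phi}\Bigr)^{\eta_N}
\omega\,\sin\frac{\pi\eta_N}2=-f+o(1).
$$
Therefore $\max_j|Dq_N(t_j)+f(t_j)|\to0$.

Given $\eps>0$, Lemma~\ref{lem:cont}(b) provides $p\in\PP^0$ with
$\|\bar Dp-f\|<\eps$. We need a lower bound for $\|p\|$. We have
$\int_0^2f\,\bar Dp\,dt=\int_0^2p'\,\Xi\,ds$, where
$$
\Xi(s)=\int_0^{2-s}\frac{y^{-\bar\alpha(s+y)}}{\Gamma(1-\bar\alpha(s+y))}
f(s+y)\,dy
$$
is of class $C^1$. An integration by parts gives
$|\int_0^2f\,\bar Dp\,dt|\le C\|p\|$. For small $\eps$, it follows that
$\|p\|\ge c$, with $c>0$ independent of $\eps$.

With $p$ fixed, $Dp\to\bar Dp$ uniformly as $N\to\infty$. For all large $N$, the
polynomial $p+q_N\in\PP_N^0$ thus satisfies $\|p+q_N\|\ge c/2$ and
$\max_j|D(p+q_N)(t_j)|\le2\eps$. So
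$\Lambda_N(\bar\alpha+\eta_N)\ge c/(4\eps)$, which exceeds $m$ if $\eps$ is small.
\end{proof}

\begin{remark}
Lemma~\ref{lem:cont} applies to every order in $\mathcal U_r$. The instability
is therefore created by the discretization.
\end{remark}

\section{Higher-order derivatives, time delay and variational problems}
\label{sec:appl}

We now return to orders of two variables. Given $n\ge1$, consider the problem
\begin{equation}
\label{eq:ivp}
{}^C_0D_t^{\alpha_n(\cdot,\cdot)}x(t)=\mathcal F(x)(t),\qquad
x^{(k)}(0)=\xi_k,\quad 0\le k<n .
\end{equation}
We make two assumptions.
\begin{enumerate}
\item[(A1)] The order $\alpha_n:[0,2]^2\to(n-1,n)$ and its derivative
$\partial_s\alpha_n$ are continuous. The function $\alpha(t)=\alpha_n(t,t)-n+1$ is
H\"older continuous with an exponent that satisfies \eqref{eq:threshold}.
\item[(A2)] The map $\mathcal F$ sends functions of class $C^{n-1}$ with the
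given initial values to $C[0,2]$, and
$|\mathcal F(x)(t)-\mathcal F(y)(t)|\le C\|x-y\|_{C^{n-1}[0,t]}$.
\end{enumerate}
Every order of class $C^1$ satisfies (A1). Assumption (A2) covers continuous
functions of $t$, $x(t)$, $x(t-\sigma)$ and left Caputo derivatives of continuous
orders in $(k-1,k)$, $k<n$, that are globally Lipschitz in all arguments but
$t$. Here $\sigma>0$ is a delay, and a continuous history with value $\xi_0$ at
$0$ is prescribed on $[-\sigma,0]$.

Problem \eqref{eq:ivp} reduces to the case already studied. Let
$$
\Delta(t,s)=\frac{(t-s)^{n-1-\alpha_n(t,s)}}{\Gamma(n-\alpha_n(t,s))}
-\frac{(t-s)^{-\alpha(t)}}{\Gamma(1-\alpha(t))}.
$$
By (A1), there is $\vartheta<1$ such that $|\Delta|\le C(t-s)^{1-\vartheta}$ and
$|\partial_s\Delta|\le C(t-s)^{-\vartheta}$. Put $u=x^{(n-1)}-\xi_{n-1}$, which
determines $x$. If $u$ is absolutely continuous, an integration by parts turns
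\eqref{eq:ivp} into
\begin{equation}
\label{eq:reduced}
Du=\mathcal N(u),\quad u(0)=0,\qquad\text{where}\quad
\mathcal N(u)(t)=\mathcal F(x)(t)+\int_0^t\partial_s\Delta(t,s)\,u(s)\,ds .
\end{equation}
We call $x$ a strong solution of \eqref{eq:ivp} if $u$ is a strong solution of
\eqref{eq:reduced}. We call it classical if $x^{(n-1)}$ is absolutely continuous,
$tx^{(n-1)}\in C^1[0,2]$, and \eqref{eq:ivp} holds on $(0,2]$. This allows the
usual power singularities at $t=0$.

\begin{theorem}[Convergence of the collocation method]
\label{thm:conv}
Assume (A1) and (A2). Then \eqref{eq:ivp} has a unique strong solution $x$. For
all large $N$, exactly one $x_N\in\PP_{N+n-1}$ satisfies the initial conditions
and the equation at $t_1,\dots,t_N$. Moreover, $x_N\to x$ in $C^{n-1}[0,2]$. If a
classical solution exists, then it equals $x$, and
\begin{equation}
\label{eq:rate}
\|x-x_N\|_{C^{n-1}}\le C\dist\bigl((tx^{(n-1)})',\PP_N\bigr),
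\end{equation}
where the distance is taken in the supremum norm.
\end{theorem}

\begin{proof}
The map $\mathcal N$ is Lipschitz for $\|\cdot\|_\lambda$, with a constant $C_1$
independent of $\lambda\ge0$. Fix $\lambda$ with $C_1\|S\|_\lambda\le1/4$. By
\eqref{eq:normconv}, $C_1\|S_N\|_\lambda\le1/2$ on $C[0,2]$ for large $N$. The
contraction principle gives unique solutions of $u=S\mathcal N(u)$ and
$u_N=S_N\mathcal N(u_N)$. These equations describe the strong solution and the
collocation solution. With $f=\mathcal N(u)$, we also get
$\|u-u_N\|_\lambda\le2\|(S-S_N)f\|_\lambda$.

For $p\in\PP_N^0$ we have $SDp=S_NDp=p$. So Lemma~\ref{lem:cont}(c) and
\eqref{eq:stab} give
$$
\|u-u_N\|\le C\inf_{p\in\PP_N^0}\|t^\alpha(f-Dp)\| ,
$$
which tends to zero by the definition of a strong solution.

Now let $u$ come from a classical solution. The function $y=(tu)'$ is continuous
and $y(0)=0$. Choose $q\in\PP_N^0$ with $\|y-q\|\le2\dist(y,\PP_N)$, and put
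$p(t)=t^{-1}\int_0^tq$. Then $p\in\PP_N^0$, and Lemma~\ref{lem:cont}(a) gives
$\|u-p\|+\|t^\alpha D(u-p)\|\le C\dist(y,\PP_N)$. Hence $u$ is the strong
solution, and \eqref{eq:rate} holds.
\end{proof}

\begin{remark}
By the theorems of Jackson and Bernstein \cite{DL}, the bound \eqref{eq:rate}
decays faster than every power of $N$ if the classical solution is smooth on
$[0,2]$, and geometrically if it is analytic there.
\end{remark}

The limit \eqref{eq:normconv} also justifies the direct discretization of
variational problems with free terminal time. Let $L$ and $\Phi$ be continuous,
and let $M>0$. Let $\mathfrak m$ be the infimum of
$$
\mathcal J(x,T)=\int_0^TL\bigl(t,x(t),Dx(t)\bigr)\,dt+\Phi(T,x(T))
$$
over $T\in[0,2]$ and $x\in C^1[0,2]$ with $x(0)=\xi_0$ and $|Dx|\le M$. Let
$\mathfrak m_N$ be the infimum of
$$
\mathcal J_N(p,k)=\sum_{j=1}^k(t_j-t_{j-1})L\bigl(t_j,p(t_j),Dp(t_j)\bigr)
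+\Phi(t_k,p(t_k))
$$
over $0\le k\le N$ and $p\in\PP_N$ with $p(0)=\xi_0$ and $|Dp(t_j)|\le M$ for
$1\le j\le N$.

\begin{theorem}[Convergence of the discrete minima]
\label{thm:var}
Let $\alpha$ be as in Theorem~\ref{thm:stab}. Then $\mathfrak m_N$ is attained for
all large $N$, and $\mathfrak m_N\to\mathfrak m$.
\end{theorem}

\begin{proof}
For $v\in L^\infty$ with $\|v\|\le M$, let $\widetilde{\mathcal J}(v,T)$ be obtained
from $\mathcal J$ by writing $\xi_0+Sv$ for $x$ and $v$ for $Dx$. This functional
is continuous under convergence of $T$ and almost everywhere convergence of $v$.
Every competitor $x$ equals $\xi_0+SDx$. By Lemma~\ref{lem:cont}(b), every such
$v$ is an almost everywhere limit of derivatives $Dx$ of competitors. Hence
$\mathfrak m=\inf\widetilde{\mathcal J}$.

The discrete competitors are the polynomials $\xi_0+S_Nf$ with $\|f\|\le M$, so
$\mathfrak m_N$ is attained. By \eqref{eq:normconv} and the compactness of $S$,
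$$
\mathcal J_N(\xi_0+S_Nf,k)=\widetilde{\mathcal J}(\iota f,t_k)+o(1),
$$
uniformly in $f$ and $k$. This gives $\liminf\mathfrak m_N\ge\mathfrak m$. For the
opposite inequality, fix $(v,T)$, let $f_j$ be the mean of $v$ over
$(t_{j-1},t_j]$, and choose $t_k\to T$. Then $\iota f\to v$ almost everywhere.
\end{proof}

\section{Examples}
\label{sec:ex}

We apply Theorem~\ref{thm:conv} to a smooth solution and to a singular one.

\begin{example}
Let $\alpha_1(t,s)=\frac14+\frac{t^2+s^2}{16}$, and let
$g(t)={}^C_0D_t^{\alpha_1(\cdot,\cdot)}e^t-\sin(e^{t-1})$. Consider
$$
{}^C_0D_t^{\alpha_1(\cdot,\cdot)}x(t)=\sin x(t-1)+g(t),\qquad
x(t)=e^t\quad\text{on }[-1,0].
$$
Assumptions (A1) and (A2) hold, and $x(t)=e^t$ is a classical solution. The
function $(te^t)'$ is entire. So the nonlinear collocation system has a unique
solution for large $N$, and $\|x-x_N\|=O(\varrho^{-N})$ for every $\varrho>1$.
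\end{example}

\begin{example}
Let $\alpha:[0,2]\to(0,1)$ be Lipschitz and let $\mu=\alpha(0)$. The problem
$$
Dx(t)=\frac{\Gamma(\mu+1)}{\Gamma(\mu+1-\alpha(t))}\,t^{\mu-\alpha(t)},
\qquad x(0)=0,
$$
has a continuous right-hand side and the classical solution $x(t)=t^\mu$. Here
$(tx)'=(1+\mu)x$. By \eqref{eq:rate}, the collocation error is within a constant
factor of the error of best polynomial approximation of $x$. By a theorem of
Bernstein, this error is of exact order $N^{-2\mu}$.
\end{example}

\section{Conclusion}
\label{sec:conc}

For a one-sided Caputo derivative of order $\alpha(t)\in(0,1)$, Chebyshev
collocation is stable for large degrees when the H\"older exponent of the order
exceeds its oscillation. It is generically unstable when the exponent is smaller.
In the stable range, which contains all Lipschitz orders, the method converges for
the higher-order, delay and variational problems of Section~\ref{sec:appl}. Our
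arguments give no explicit value of $N_0$, and they do not decide the case
$r=\max\alpha-\min\alpha$. They also do not cover the combined derivative of
\cite{TAT} with both weights positive, for which we have no explicit inverse on
polynomials even when the orders are constant.

\end{document}
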